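\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\usepackage[hypertexnames=false]{hyperref}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\textbf{A Short Proof of Asymptotic Normality for Stochastic Policies on Functional Treatments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerometers record physical activity as a curve, so the effect of activity on health is the effect of a functional treatment. Barnard, Huling and Wolfson (2026) study policies that exponentially tilt one basis coefficient of the curve. Their main theorem states that a cross-fit estimator of the mean outcome under such a policy is asymptotically normal. A proof faces two difficulties: 1) the estimator sees only a basis approximation of growing dimension; and 2) the tilt may vary with the sample size. We give a short, self-contained proof that handles both through one algebraic identity, which compares the estimator with an oracle whose outcome regression uses the whole curve. For the policy that conditions on the rest of the curve, we obtain the theorem as stated. For the policy that ignores future treatment, we obtain it under a conditional independence that the original proof uses without stating. We show that this second case is false without some such condition, and we give the bias correction that makes it true under the original hypotheses.
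\end{abstract}

\section{Introduction}

Surveys such as the National Health and Nutrition Examination Survey (NHANES) record each participant's physical activity as a curve over the day. To ask whether changing this curve would change mortality is to regard the curve as a treatment. A confidence interval for the answer requires a central limit theorem for an estimator with an infinite-dimensional input.

Several estimands are available for this problem. \citet{zhang} and \citet{tan} study the mean outcome if everyone followed the same curve, and \citet{jiang} apply a deterministic rule to each observed curve. \citet{bhw} instead redraw one basis coefficient from an exponential tilt of its conditional distribution, a type of policy due to \citet{kennedy} and \citet{diaz}. Their policy $q$ conditions on the rest of the curve, while their policy $q^*$ leaves out the part after the policy window. Their main result (Theorem 3) is asymptotic normality under a product condition on the nuisance errors. However, its proof is long. It constructs population averages as limits of Cauchy sequences, derives three identification formulas, and treats the two policies separately. It then imports the remainder bound, the empirical process bound, the variance formula and the variance lower bound from \citet{schindl}.

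The tilt itself is well understood in finite dimensions. For a fixed tilt, \citet[Theorem 2]{rakshit} bound the bias by the product of the errors in the normalizing constant and the tilted mean. For bounded tilts, \citet[Theorem 4]{huang} obtain normality from rates for the treatment density and outcome regression. \citet{schindl} allow the tilt to grow, using a mixed $L^2$-sup norm for the nuisance errors. None of these results accounts for truncating a functional treatment.

We prove the theorem directly, using none of the results above. The proof consists of three short lemmas and one identity. It 1) covers both policies and both signs of the tilt at once; 2) needs no limiting definition of the estimand; and 3) derives the remainder, empirical process and truncation bounds from the same identity. It also exposes a gap in the original statement for $q^*$, whose proof assumes that a conditional independence survives truncation. Under that assumption we prove the stated conclusion. Without it the conclusion can fail (Proposition \ref{prop:counter}), and we prove normality around an explicit bias. No such qualification is needed for $q$, the policy used in the NHANES analysis.

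\section{Background and rationale}

\subsection{Notation}

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X$, treatment $A\in L^2[0,T]$ and outcome $Y$. The potential outcome under a curve $a$ is $Y(a)$. The restrictions of $A$ to $[0,t_1)$, the policy window $[t_1,t_2]$, and $(t_2,T]$ are $A^{(1)},A^{(2)},A^{(3)}$. We write $\|\cdot\|_2$ for the norm of a curve and $\|g\|=(Eg^2)^{1/2}$ for the norm of a random variable. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive, nonrandom constants that do not depend on $n$. Expectations of fitted functions are taken over a new observation, with the training data held fixed.

\subsection{Basis approximation}

Let $a_0=EA$, and let $\theta^{(r)}_j,\psi^{(r)}_j$ be the eigenvalues and eigenfunctions of the covariance of $A^{(r)}$. As in the original theorem, these are treated as known. The analyst chooses a unit-norm function $\gamma$ supported on $[t_1,t_2]$. Put
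\[
S=\langle A-a_0,\gamma\rangle,\qquad A^-=A-S\gamma .
\]
The coefficient $S$, called $B_1^{(2)}$ by \citet{bhw}, takes values in $[-M,M]$. All integrals in $b$ are over this interval.

For $J=(J_1,J_2,J_3)$, let $A_J-a_0$ be the orthogonal projection of $A-a_0$ onto the span of
\[
\{\psi_j^{(1)}\}_{j\le J_1},\qquad \gamma,\qquad \{\psi_j^{(2)}\}_{j<J_2},\qquad \{\psi_j^{(3)}\}_{j\le J_3}.
\]
This is the Gram--Schmidt approximation of \citet{bhw}. Put $A_J^-=A_J-S\gamma$ and $R=\|A-A_J\|_2=\|A^--A_J^-\|_2$. Both are functions of $A^-$. The span contains every $\psi_j^{(r)}$ with $j<J_r$, and enlarging a subspace can only reduce the distance to it. Hence
\begin{equation}\label{eq:tail}
\|R\|^2\le\Delta:=\sum_{r=1}^3\sum_{j\ge J_r}\theta_j^{(r)} .
\end{equation}

\subsection{The choice of oracle}

The estimator has the augmented weighting form of \citet{rrz}: a weighted residual plus a regression term. The original proof compares it with an oracle in which both the weight and the regression are truncated, and must then relate the mean of that oracle to the estimand. We truncate only the weight. Every weight in the problem is an exponential in $S$ times a function of $(X,A^-)$, and every such weight is orthogonal to the untruncated residual. Our oracle is therefore exactly unbiased for every $J$.

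To track the size of the tilt, we rescale the exponential to a one-sided kernel, much as in kernel methods for continuous treatments \citep{colangelo}. \citet{schindl} discuss the related link between large tilts and dose-response estimation.

\section{Causal estimands}

\subsection{The two stochastic policies}

Let $U=(X,A^-)$. The policy $\tilde q\in\{q,q^*\}$ conditions on
\[
Z=U\quad(\tilde q=q),\qquad\qquad Z=(X,A^-|_{[0,t_2]})\quad(\tilde q=q^*).
\]
Define $U_J$ and $Z_J$ in the same way from $A_J^-$. Let $f(b\mid Z)$ and $f_J(b\mid Z_J)$ be the conditional densities of $S$ given $Z$ and given $Z_J$. For $\delta\in\mathbb R$, their tilts are the probability densities
\[
\tilde q(b\mid Z)\propto e^{\delta b}f(b\mid Z),\qquad
\tilde q_J(b\mid Z_J)\propto e^{\delta b}f_J(b\mid Z_J).
\]
The policy replaces $S$ with a draw $\tilde Q$ from $\tilde q(\cdot\mid Z)$, made with independent randomness.

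\subsection{Estimand and identification}

The estimand is $\mu=E\{Y(A^-+\tilde Q\gamma)\}$. For $u=(x,a)$, write
\[
m(b,u)=E(Y\mid X=x,A=a+b\gamma),\qquad
\Gamma(u,z)=\int m(b,u)\,\tilde q(b\mid z)\,db,
\]
and let $G=\Gamma(U,Z)$ be the untruncated tilted regression. We number the hypotheses as \citet{bhw} do. Their positivity assumption A2 is automatic for tilts.
\begin{itemize}
\item (\textbf{A1}: Consistency) $Y=Y(A)$.
\item (\textbf{A3}: Ignorability, for $q$) $Y(a)\indep S\mid Z$.
\item (\textbf{A3$^*$}: Ignorability, for $q^*$) $(Y(a),A^{(3)})\indep S\mid Z$.
\item (\textbf{C1}) $\sum_j\theta_j^{(r)}<\infty$ for $r=1,2,3$.
\item (\textbf{C2}) $E(Y\mid X=x,A=a)$ is Lipschitz in $a$, uniformly in $x$.
\item (\textbf{C3}) For $u$ and $z$ with a common covariate value, $\Gamma(u,z)$ is Lipschitz in the curve component of $z$, uniformly in the other arguments.
\end{itemize}
As usual for continuous treatments, $Y(a)$ is jointly measurable and ignorability holds simultaneously for all $a$.

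\begin{lemma}[Identification]\label{lem:id}
Under \textbf{A1} and \textbf{A3} (for $q$) or \textbf{A3$^*$} (for $q^*$),
\[
\mu=EG\qquad\text{and}\qquad E\{e^{\delta S}(Y-G)\mid U\}=0 .
\]
\end{lemma}

Supplementary Section \ref{sec:proofs} contains the proof. No density for the curve is needed, since only the scalar $S$ is integrated against a density.

\section{Estimation}

From now on $J=J(n)$ and $\delta=\delta(n)$, and we put
\[
\lambda=1+|\delta| .
\]
Let $\hat f(b\mid Z_J)$ be a fitted conditional density with tilt $\hat q$, and let $\hat m$ be a fitted regression. Define
\begin{align*}
w&=\frac{e^{\delta S}}{\int e^{\delta b}f_J(b\mid Z_J)\,db},&
\xi&=\int m(b,U_J)\,\tilde q_J(b\mid Z_J)\,db,\\
\hat w&=\frac{e^{\delta S}}{\int e^{\delta b}\hat f(b\mid Z_J)\,db},&
\hat\xi&=\int \hat m(b,U_J)\,\hat q(b\mid Z_J)\,db .
\end{align*}
Split the sample into a fixed number $K$ of folds $\mathcal I_\ell$ with sizes $n_\ell$. The estimator of \citet{bhw} is
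\[
\hat\mu=\frac1n\sum_{i=1}^n\hat\phi_i,\qquad \hat\phi=\hat w(Y-\hat\xi)+\hat\xi,
\]
where the fits for observation $i$ are trained outside its fold. With $v=\Var(Y\mid S,U_J)$ and $d=m(S,U_J)-\xi$, their variance is
\[
\sigma^2=E\{w^2(v+d^2)\}+\Var(\xi).
\]

The nuisance errors are
\[
e_f=\sup_b|\hat f(b\mid Z_J)-f_J(b\mid Z_J)|,\qquad
e_m=\sup_b|\hat m(b,U_J)-m(b,U_J)|,
\]
so $\|e_f\|$ and $\|e_m\|$ are the mixed $L^2$-sup norms. The remaining hypotheses are imposed on every fold. As in the original proof, the constants in all hypotheses are free of $n$.
\begin{itemize}
\item (\textbf{A4}: Weak positivity) $\min(f_J,\hat f)\ge\pi_{\min}>0$ for $b$ in an interval $I\subset[-M,M]$ of length $L>0$.
\item (\textbf{A5}: Model consistency) $\|e_f\|+\|e_m\|=o_p(1)$.
\item (\textbf{A6}: Product rate) $\|e_f\|(\|e_f\|+\|e_m\|)=o_p(\sqrt{\lambda/n})$.
\item (\textbf{A7}: Truncation rate) $\Delta=o(\lambda/n)$.
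\item (\textbf{C4}) Either (i) $Ew^2$ is bounded; or (ii) $I$ contains $M$ when $\delta>0$ and contains $-M$ when $\delta<0$.
\item (\textbf{C5}) $f_J\le\pi_{\max}$ for every $J$.
\item (\textbf{C6}) $v\ge\sigma_{\min}^2>0$.
\item (\textbf{C7}) $|Y|\le B$, and accordingly $|m|\le B$.
\item (\textbf{C8}) $\lambda/n\to0$.
\end{itemize}
Each of these follows from its counterpart in \citet{bhw}. They state the rates with $\delta$ in place of the larger $\lambda$, and their C4 gives option (i). Option (ii) is the edge condition of \citet{schindl}. We include it to cover unbounded tilts, and it holds whenever the positivity intervals of \citet{bhw} make up the support of $S$.

The next two lemmas assume all the hypotheses listed so far. The first contains everything we need to know about the tilt.

\begin{lemma}[Weights]\label{lem:weights}
Let $k(b)=\lambda e^{\delta b-|\delta|M}$, so that $0<k\le\lambda$. Then:
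\begin{enumerate}
\item[(a)] $Ew^2\gtrsim\lambda$.
\item[(b)] $E\{k(S)\mid U\}\lesssim1$. Hence, for every function $g$ of $U$,
\[
E|k(S)g|\lesssim E|g|,\qquad \|k(S)g\|\lesssim\sqrt\lambda\,\|g\| .
\]
\item[(c)] $w+\hat w\lesssim k(S)$, \ $|\hat w-w|\lesssim k(S)e_f$, \ and \ $|\hat\xi-\xi|\lesssim e_f+e_m$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Truncation]\label{lem:trunc}
$\|\xi-G\|\lesssim\sqrt\Delta$.
\end{lemma}

To state one result for both policies, let $\hat\xi_\ell$ be the fit used on fold $\ell$ and put
\[
\beta_{n\ell}=E\{(1-w)(\hat\xi_\ell-\xi)\},\qquad
\beta_n=\sum_{\ell=1}^K\frac{n_\ell}{n}\beta_{n\ell}.
\]

\begin{theorem}\label{thm:main}
Assume \textbf{A1}, \textbf{A3} (for $q$) or \textbf{A3$^*$} (for $q^*$), \textbf{A4}--\textbf{A7} and \textbf{C1}--\textbf{C8}. Then $\sigma^2\asymp\lambda$, and for both policies
\begin{equation}\label{eq:general}
\frac{\sqrt n}{\sigma}(\hat\mu-\mu-\beta_n)\xrightarrow{d}N(0,1).
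\end{equation}
If $\tilde q=q$, or if $\tilde q=q^*$ and
\begin{equation}\label{eq:ci}
S\indep A_J^{(3)}\mid Z_J,
\end{equation}
then $\beta_n=0$, so that
\begin{equation}\label{eq:clt}
\frac{\sqrt n}{\sigma}(\hat\mu-\mu)\xrightarrow{d}N(0,1).
\end{equation}
\end{theorem}

Both lemmas and the theorem are proved in supplementary Section \ref{sec:proofs}. Conclusion \eqref{eq:clt} is that of Theorem 3 of \citet{bhw}.

Condition \eqref{eq:ci} is the independence between $S$ and future treatment in \textbf{A3$^*$}, applied to the truncated curve. It is not among the original hypotheses. The original argument uses it nonetheless: the proofs of Theorems S5 and 2 of \citet{bhw} integrate $S$ against $f_J(\cdot\mid Z_J)$ while holding all of $U_J$ fixed. It does not follow from \textbf{A3$^*$}, because the retained part of the future may reveal the discarded part of the past. Some additional condition is unavoidable.

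\begin{proposition}\label{prop:counter}
For $\tilde q=q^*$ and $\delta=1$, there are a distribution and nuisance estimators that satisfy every stated hypothesis of Theorem 3 of \citet{bhw}, for which $\sqrt n(\hat\mu-\mu)/\sigma\to-\infty$ in probability.
\end{proposition}

Our proof also gives their Theorem 4, on the policy effect $\tau=\mu-EY$ and its estimator $\hat\tau=\hat\mu-n^{-1}\sum_iY_i$.

\begin{corollary}\label{cor:effect}
Assume the hypotheses of Theorem \ref{thm:main} and $\delta\neq0$. For $q^*$, assume also \eqref{eq:ci}. Then $\sqrt n(\hat\tau-\tau)/\sigma_\tau\xrightarrow{d}N(0,1)$, where $\sigma_\tau^2=E\{(w-1)^2v\}+\Var\{(w-1)d\}$.
\end{corollary}

These two results are proved in supplementary Section \ref{sec:extra}. There we also show that a Lipschitz condition on $f$ can replace \eqref{eq:ci} in obtaining \eqref{eq:clt}, and that \textbf{C4} cannot be dropped.

\section{Discussion}

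Leaving the regression untruncated in the oracle reduces the theorem to bounds on the mean and second moment of a single two-term difference. The comparison also shows how the two policies differ. Under $q$, the weight has mean one given everything the outcome model sees, so an error in that model enters the bias only through its product with the density error. Under $q^*$, the outcome model sees more than the density model does, and this protection can be lost. Since \textbf{A3$^*$} implies \textbf{A3} and makes the two estimands equal, an analyst can avoid the bias $\beta_n$ by using the estimator for $q$.

Theorem \ref{thm:main} shows that the effective sample size for $\mu$ is of order $n/(1+|\delta|)$. In particular, a small tilt does not give a rate faster than $\sqrt n$. Like the original theorem, ours treats the basis as known and does not address the error from estimating it.

\newpage
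\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}
\textbf{\Large Supplementary Materials}
\end{center}

\section{Proof of the main theorem}\label{sec:proofs}

Apart from elementary inequalities and Slutsky's lemma, we use two textbook results \citep{durrett}.
\begin{itemize}
\item \emph{L\'evy's upward theorem.} If $\sigma$-fields $\mathcal F_j$ increase and generate $\mathcal F$, then $E(g\mid\mathcal F_j)\to E(g\mid\mathcal F)$ almost surely for every integrable $g$.
\item \emph{Lindeberg's theorem, bounded case.} If $g_{n1},\dots,g_{nn}$ are i.i.d.\ with mean $0$ and variance $1$, and $|g_{ni}|\le c_n=o(\sqrt n)$, then $n^{-1/2}\sum_ig_{ni}\xrightarrow{d}N(0,1)$.
\end{itemize}

\subsection{Lemma \ref{lem:id}}

\begin{proof}
Under either ignorability assumption, conditionally on $U$ the coefficient $S$ has density $f(\cdot\mid Z)$ and is independent of $Y(a)$. (For \textbf{A3$^*$}, move $A^{(3)}$ into the conditioning set.) By \textbf{A1}, $E\{Y(A^-+b\gamma)\mid U\}=m(b,U)$ for almost every $b$ under $f(\cdot\mid Z)$, and hence under $\tilde q(\cdot\mid Z)$. Integrating over $b$ and $U$ gives $\mu=EG$. By the definition of $G$,
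\[
E\{e^{\delta S}(Y-G)\mid U\}=\int e^{\delta b}\{m(b,U)-G\}f(b\mid Z)\,db=0. \qedhere
\]
\end{proof}

\subsection{Lemma \ref{lem:weights}}

\begin{proof}
(a) Since $Ew=1$, we have $Ew^2\ge1$. Suppose $\delta\ne0$ and let $c>0$. Given $Z_J$, the weight at $S=b$ is a multiple of $e^{\delta b}$, so its Lebesgue integral over the set where it is at most $c$ is at most $c/|\delta|$. By \textbf{C5},
\[
1=E(w\,1_{w\le c})+E(w\,1_{w>c})\le\pi_{\max}c/|\delta|+Ew^2/c .
\]
Taking $c=|\delta|/(2\pi_{\max})$ gives $Ew^2\ge|\delta|/(4\pi_{\max})$.

(b) We have $\int k=(1+|\delta|)\int_0^{2M}e^{-|\delta|t}\,dt\le2M+1$. By \textbf{C5}, $E\{k(S)\mid Z_{J'}\}\le(2M+1)\pi_{\max}$ for every $J'$. Let $J'=(j,j,j)\to\infty$ with $\delta$ fixed. L\'evy's theorem gives the same bound for $E\{k(S)\mid Z\}=E\{k(S)\mid U\}$. The two inequalities follow by conditioning on $U$ and using $k^2\le\lambda k$.

(c) Under \textbf{C4}(i), part (a) shows that $\delta$ is bounded, so $k\gtrsim1$. Under \textbf{C4}(ii), $\int_Ik\ge\lambda\int_0^Le^{-\lambda t}\,dt\ge1-e^{-L}$. In both cases \textbf{A4} gives
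\[
\nu:=\int kf_J\gtrsim1,\qquad \hat\nu:=\int k\hat f\gtrsim1 .
\]
Since $w=k(S)/\nu$, $\hat w=k(S)/\hat\nu$ and $|\hat\nu-\nu|\le e_f\int k$, the first two bounds follow. For the third, write $m$ for $m(b,U_J)$. As $\int k(m-\xi)f_J=0$,
\[
\hat\xi-\xi=\int(\hat m-m)\hat q+\frac1{\hat\nu}\int k(m-\xi)(\hat f-f_J).
\]
In absolute value, these terms are at most $e_m$ and $2B(2M+1)e_f/\hat\nu$.
\end{proof}

\subsection{Lemma \ref{lem:trunc}}

\begin{proof}
Let $\rho=E(w\mid Z)$. Then $E(\rho\mid Z_J)=1$, and $0\le\rho\lesssim1$ by Lemma \ref{lem:weights}. The density $f_J(\cdot\mid Z_J)$ is the average of $f(\cdot\mid Z)$ over the conditional law of $Z$ given $Z_J$. Multiplying by $k/\nu$ gives
\[
\tilde q_J(\cdot\mid Z_J)=E\{\rho\,\tilde q(\cdot\mid Z)\mid Z_J\}.
\]
The curves in $Z$ and $Z_J$ are at distance at most $R$. So by \textbf{C3}, simultaneously for all fixed curves $a$ and $u=(X,a)$,
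\[
\Big|\int m(b,u)\tilde q_J(b\mid Z_J)\,db-\Gamma(u,Z_J)\Big|
=\big|E[\rho\{\Gamma(u,Z)-\Gamma(u,Z_J)\}\mid Z_J]\big|\lesssim E(R\mid Z_J).
\]
Evaluating the left side at $u=U_J$ gives $|\xi-\Gamma(U_J,Z_J)|\lesssim E(R\mid Z_J)$. Also $|\Gamma(U_J,Z_J)-G|\lesssim R$ by \textbf{C2} and \textbf{C3}. Hence $\|\xi-G\|\lesssim\|R\|\le\sqrt\Delta$ by \eqref{eq:tail}.
\end{proof}

\subsection{Theorem \ref{thm:main}}

\begin{proof}
Define the oracle $\phi=w(Y-G)+G$. Both $w$ and $\hat w$ are $e^{\delta S}$ times a function of $U$. By Lemma \ref{lem:id}, $w(Y-G)$ and $\hat w(Y-G)$ therefore have mean zero given $U$. In particular,
\[
E\phi=\mu,\qquad s^2:=\Var(\phi)=\|w(Y-G)\|^2+\Var(G).
\]

\emph{Step 1: the estimator is close to the oracle.} Fix a fold $\ell$ and condition on its training data. The identity behind the proof is
\begin{equation}\label{eq:key}
D:=\hat\phi-\phi=(\hat w-w)(Y-G)+(1-\hat w)(\hat\xi-G).
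\end{equation}
Write $\hat\xi-G=(\hat\xi-\xi)+(\xi-G)$. Since $|Y-G|\le2B$, Lemmas \ref{lem:weights} and \ref{lem:trunc} give
\[
\|D\|\lesssim\sqrt\lambda\,(\|e_f\|+\|e_m\|+\sqrt\Delta)=o_p(\sqrt\lambda),
\]
by \textbf{A5}, \textbf{A7} and \textbf{C8}. The first term of \eqref{eq:key} has mean zero. The same lemmas and the Cauchy--Schwarz inequality therefore give
\begin{align*}
|ED-\beta_{n\ell}|
&=\big|E\{(w-\hat w)(\hat\xi-\xi)\}+E\{(1-\hat w)(\xi-G)\}\big|\\
&\lesssim\|e_f\|(\|e_f\|+\|e_m\|)+\sqrt\Delta=o_p(\sqrt{\lambda/n}),
\end{align*}
by \textbf{A6} and \textbf{A7}. Now apply the usual cross-fitting argument \citep{dml}. Given the training data, $n^{-1}\sum_{i\in\mathcal I_\ell}(D_i-ED)$ has mean zero and variance at most $\|D\|^2/n$, so it is $o_p(\sqrt{\lambda/n})$ by Chebyshev's inequality. Summing over the folds,
\begin{equation}\label{eq:linear}
\hat\mu-\mu-\beta_n=\frac1n\sum_{i=1}^n(\phi_i-\mu)+o_p(\sqrt{\lambda/n}).
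\end{equation}

\emph{Step 2: the variances agree.} By \textbf{C6}, \textbf{C7} and Lemma \ref{lem:weights}, $\sigma^2\asymp Ew^2\asymp\lambda$. Put
\[
\eta=E(Y\mid S,U_J)-m(S,U_J)=E\{m(S,U)-m(S,U_J)\mid S,U_J\}.
\]
Given $(S,U_J)$, the variable $Y-\eta-\xi$ has mean $d$ and variance $v$. Thus $\sigma^2=\|w(Y-\eta-\xi)\|^2+\Var(\xi)$. Since $w$ is a function of $(S,U_J)$, \textbf{C2} and Jensen's inequality give $\|w\eta\|\lesssim\|wR\|$. By the triangle inequality, \eqref{eq:tail} and Lemmas \ref{lem:weights} and \ref{lem:trunc},
\[
|s-\sigma|\le\|w\eta\|+\|w(\xi-G)\|+\|\xi-G\|\lesssim\sqrt{\lambda\Delta}=o(\sigma).
\]

\emph{Step 3: the oracle is asymptotically normal.} As in the original proof, it is enough to bound the summands. We have $|\phi-\mu|\lesssim\lambda$, so $|\phi-\mu|/s\lesssim\sqrt\lambda=o(\sqrt n)$ by Step 2 and \textbf{C8}. Lindeberg's theorem, \eqref{eq:linear} and Slutsky's lemma give \eqref{eq:general}.

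Finally, $E(w\mid U_J)=E(w\mid Z_J)=1$ if $\tilde q=q$, because then $Z_J=U_J$. The same holds under \eqref{eq:ci}. Since $\hat\xi_\ell-\xi$ is a function of $U_J$, we get $\beta_n=0$ in both cases.
\end{proof}

The theorem also holds if the fold means receive equal weights and $n_\ell/n\to1/K$. Apply Steps 1 and 3 within each fold, and note that the oracle averages of different folds are independent.

\section{Additional results and proofs}\label{sec:extra}

Nothing in this section is used in the proof of Theorem \ref{thm:main}.

\subsection{Proposition \ref{prop:counter}}

\begin{proof}
Take no covariates. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[-1,1]$. Put $H=\frac14\sum_{j\ge1}j^{-2}\zeta_j$ and let $H_N$ be its $N$th partial sum, so that $|H|,|H_N|<1/2$. Given the $\zeta_j$, let $S$ have density $(1+Hb)/2$ on $[-1,1]$. For orthonormal functions $\psi_j^{(r)}$ on the respective periods, set
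\[
A=\sum_{j\ge1}2^{-j}\zeta_j\psi_j^{(1)}+S\gamma+H\psi_1^{(3)} .
\]
For every $a$, let $Y(a)=Y$ be the same independent, uniformly random sign.

Then $m=0$, $\mu=0$ and $v=1$, so \textbf{A1}, \textbf{C1}--\textbf{C3} and \textbf{C6}--\textbf{C8} hold. Assumption \textbf{A3$^*$} holds because $A^{(3)}$ is a function of $A^{(1)}$ and $Y$ is independent of $A$. Take $J=(N,N,N)$ with $N=\lceil\log_2n\rceil$. Then $\Delta=O(4^{-N})=O(n^{-2})$, which gives \textbf{A7}. The variable $Z_J$ carries the information $(\zeta_1,\dots,\zeta_N)$, and $U_J$ carries $H$ as well. Hence $f_J=(1+H_Nb)/2\in[1/4,3/4]$, and the same bounds hold at every truncation level. Choose
\[
\hat f=f_J,\qquad \hat m(b,U_J)=n^{-1/3}H .
\]
Then $e_f=0$, $e_m\le n^{-1/3}$ and the weights are bounded. So \textbf{A4}--\textbf{A6}, \textbf{C4} and \textbf{C5} hold as well. As $\delta=1$, all hypotheses hold in their original forms.

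With $c_0=e\sinh1$, we have $\int e^b(1+hb)/2\,db=(c_0+h)/e$. Thus $E(w\mid U)=(c_0+H)/(c_0+H_N)$. Also $\hat\xi-\xi=n^{-1/3}H$, and $H-H_N$ is centered and independent of $H_N$. Therefore
\[
\beta_n=-n^{-1/3}E\Big\{\frac{(H-H_N)H}{c_0+H_N}\Big\}
=-n^{-1/3}\Var(H-H_N)\,E\Big(\frac1{c_0+H_N}\Big).
\]
Since $\Var(H-H_N)\asymp N^{-3}$ and $\sigma\asymp1$, we get $-\sqrt n\,\beta_n/\sigma\asymp n^{1/6}/(\log n)^3\to\infty$. The claim follows from \eqref{eq:general}.
\end{proof}

\subsection{Corollary \ref{cor:effect}}

\begin{proof}
Put $\kappa=|\delta|/\lambda$. We first show that
\begin{equation}\label{eq:kappa}
|w-1|+|\hat w-1|\lesssim\kappa\{1+k(S)\},\quad
|\hat w-w|\lesssim\kappa k(S)e_f,\quad
E(w-1)^2\gtrsim\kappa^2\lambda .
\end{equation}
If $|\delta|>1$, the first two bounds follow from Lemma \ref{lem:weights}(c). If $|\delta|\le1$, then $\sup|k-1|\lesssim\kappa$. Since $f_J$ and $\hat f$ integrate to one, $|\nu-1|+|\hat\nu-1|\lesssim\kappa$ and $|\hat\nu-\nu|\lesssim\kappa e_f$, which gives the same bounds. For the third bound, under either option of \textbf{C4} the interval $I$ has a subinterval of length $L/\lambda$ on which $k\gtrsim\lambda$. There $k/\nu$ is monotone with slope $\gtrsim|\delta|\lambda$ in absolute value, because $\nu\lesssim1$. By \textbf{A4}, $E(w-1)^2\gtrsim(\delta\lambda)^2\lambda^{-3}=\kappa^2\lambda$.

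Now repeat the proof of Theorem \ref{thm:main} with the oracle $\phi-Y=(w-1)(Y-G)$, whose mean is $\tau$. The difference $D$ is unchanged and $\beta_n=0$. By \eqref{eq:kappa}, both bounds in Step 1 gain a factor $\kappa$, so the remainder is $o_p(\kappa\sqrt{\lambda/n})$. In Step 2,
\[
\sigma_\tau^2=\Var\{(w-1)(Y-\eta-\xi)\}\gtrsim\kappa^2\lambda,
\]
and the standard deviation of $\phi-Y$ differs from $\sigma_\tau$ by at most $\|(w-1)(\eta+\xi-G)\|\lesssim\kappa\sqrt{\lambda\Delta}$. In Step 3, $|\phi-Y-\tau|/\sigma_\tau\lesssim\sqrt\lambda=o(\sqrt n)$. The conclusion follows as before.
\end{proof}

Under the hypotheses of the corollary, $E(wd\mid U_J)=0$, and $E(wd^2\mid U_J)$ is the variance of $m(\cdot,U_J)$ under $\tilde q_J$. Expanding $\Var(wd-d)$ shows that $\sigma_\tau^2$ is the variance in Theorem 4 of \citet{bhw}.

\subsection{Two remarks on the hypotheses}

\emph{A Lipschitz density can replace \eqref{eq:ci}.} Suppose $f(b\mid z)$ is Lipschitz in the curve component of $z$, uniformly in the other arguments. Then so is $h(z)=\int k(b)f(b\mid z)\,db$. We have $\nu=E\{h(Z)\mid Z_J\}$ and $E(w\mid U)=h(Z)/\nu$. Conditional expectation is an $L^2$ projection, so
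\[
\|E(w\mid U)-1\|\lesssim\|h(Z)-\nu\|\le\|h(Z)-h(Z_J)\|\lesssim\sqrt\Delta .
\]
Hence $|\beta_{n\ell}|\lesssim\sqrt\Delta\,(\|e_f\|+\|e_m\|)=o_p(\sqrt{\lambda/n})$, and \eqref{eq:general} gives \eqref{eq:clt}.

\emph{Condition \textbf{C4} cannot be dropped.} \citet{schindl} note that a density vanishing at the edge of its support can be arbitrarily harmful for large tilts. For a concrete failure, let $A=S\gamma$ with $f(b)\propto\exp\{-1/(1-b^2)\}$ on $(-1,1)$. Let $Y(a)=Y$ be an independent, uniformly random sign, and take $\hat f=f$, $\hat m=0$, $J_2\ge2$ and $\delta=\sqrt n$. Every other hypothesis holds, and $\mu=\beta_n=0$. With $\epsilon=1/(4\log n)$, we have $P(S>1-\epsilon)\lesssim n^{-2}$ and $P(S>1-\epsilon/2)\gtrsim\epsilon n^{-16}$. With probability tending to one, every observed weight is then $\lesssim\epsilon^{-1}n^{16}e^{-\delta\epsilon/2}$. Since $\sigma\ge1$, the statistic in \eqref{eq:clt} tends to zero in probability.

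\end{document}
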